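# Source Localization on Subgraphs of the Square Lattice: A Computational Transition at $q=1/2$ under the LPN Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a tree, the source of an independent cascade can be estimated optimally from one snapshot in polynomial time. This paper asks how far beyond trees that remains true. Assuming that learning parity with noise (LPN) is hard for polynomial-size circuits, we prove three results. $(i)$ On subgraphs of $\mathbb Z^2$ with a common infection probability $q$, the problem is easy for $q\le 1/2$ and $q=1$, and hard on average for every $q\in(1/2,1)$. In the hard range we construct subgraphs on which a large outbreak, seen at an unknown random time, confines the source to $n^{1-c}$ of the $n$ nodes, while no efficient algorithm can confine it to $o(n)$ nodes. $(ii)$ With unequal probabilities, there are planar networks of maximum degree three, within $n^\varepsilon$ edges of a tree, on which the optimal estimator finds the exact source with probability tending to one, while efficient algorithms do asymptotically no better than guessing. $(iii)$ On a graph class closed under topological minors, with arbitrary probabilities, near-optimal localization is efficient if and only if the class has bounded treewidth.

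## I. Introduction

Source localization asks which node started a diffusion, given the network and the set of nodes infected at one unknown time. Zhu and Ying [1] solved this problem for the independent cascade (IC) model on trees. For a uniform source and a nonincreasing prior on the time, their Short-Fat Tree algorithm computes a maximum a posteriori (MAP) estimator in polynomial time. They also proved a guarantee on Erdős–Rényi graphs.

On most other networks one relies on heuristics. When a heuristic fails, either the snapshot has lost the source or the algorithm is unable to extract it. We show that the second kind of failure can affect every efficient algorithm, even on subgraphs of the square lattice with a single infection probability.

The results are as follows. All hardness statements assume LPN and concern networks built for the purpose. On these networks the source is uniform, the time is uniform on a known interval, and the snapshot comes from the cascade itself.

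1. On subgraphs of $\mathbb Z^2$, the complexity changes exactly at the bond percolation threshold.
   - (i) For $q\le1/2$, and for $q=1$, the exact posterior can be computed in polynomial time with high probability.
   - (ii) For each $q\in(1/2,1)$, there are subgraphs on which a large outbreak identifies a small region containing the source. No efficient algorithm finds that region, or any list of $o(n)$ nodes containing the source, except with vanishing probability.
2. With probabilities in $\{1/2,3/4,1\}$, there are planar networks of maximum degree three, with at most $n^\varepsilon$ edges more than a tree, on which the MAP estimator has detection rate $1-o(1)$. An efficiently computed list of $\gamma n$ nodes contains the source with probability at most $\gamma+o(1)$.
3. Among classes closed under topological minors, with arbitrary probabilities, the tractability of trees extends to the classes of bounded treewidth and to no others.

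### A. Related Work

The rigorous study of the problem began with Shah and Zaman [2]. For the IC model, guarantees are given in [1] and, for regular and Galton–Watson trees, in [3]. Methods for general networks include 1) dynamic message passing [4]; 2) belief propagation [5]; and 3) graph neural networks [6]. A recent survey is [7]. Our lower bounds cover every polynomial-time version of these methods.

Several worst-case hardness results are known: 1) finding the seeds that best explain a snapshot is NP-hard [8]; 2) exact source inference in the IC model is #P-hard [9]; 3) for graphical models with arbitrary potentials, unbounded treewidth implies intractability under suitable hypotheses [10]. Such results leave room for an efficient algorithm that is almost optimal on the snapshots that actually occur. We know of no earlier average-case hardness result for source localization in planar networks. A computational threshold that coincides with a phase transition is familiar from the hard-core model [11].

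The proofs borrow four ideas: 1) laying out a linear code on a grid with random pads, from Applebaum, Ishai and Kushilevitz [12]; 2) committing to a bit with LPN, as in [13]; 3) adding noise to square a statistical distance, as in local privacy [14]; 4) giving closed edges a large finite length in order to study percolation distances, as in [15]. The new ingredients are a planar gadget that reveals the sum of two infection times and almost nothing else, and a simulation of such gadgets at every $q\in(1/2,1)$ that leaks almost nothing further.

Section II gives the model and the basic construction. Section III states the main results. The proofs are in the appendices.

## II. Model and Construction

### A. Model

Let $g$ be an undirected graph on $n$ nodes, in which edge $e$ has infection probability $q_e$. We use the live-edge form of the IC model [16]. Each edge is independently *live* with probability $q_e$ and *dead* otherwise. Let $d$ be the distance along live edges. A cascade from the source $s$ has infected, by time $t$, the set
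$$\mathcal I=\{v: d(s,v)\le t\}.$$
The source is uniform, and $s$, $t$ and the edge states are independent given $g$. An estimator knows $g$, the probabilities, the prior of $t$ and the snapshot $\mathcal I$.

An edge is *sure* if $q_e=1$. A *coin network* is a network with probabilities in $\{1/2,3/4,1\}$ whose sure edges connect all its nodes.

In lower bounds, *efficient* means computable by randomized circuits of polynomial size. Two sequences of random variables are *indistinguishable* if the acceptance probabilities of every efficient test differ by $o(1)$. In upper bounds we count arithmetic operations. The constructions depend on a parameter $k\to\infty$ and have size polynomial in $k$.

**Assumption (LPN [17]).** Let $A\in\mathbb F_2^{64k\times k}$, $\mathbf v\in\mathbb F_2^k$ and $\mathbf u\in\mathbb F_2^{64k}$ be uniform. Let $\mathbf e$ have independent Bernoulli$(1/4)$ entries. Every efficient test has advantage $k^{-\omega(1)}$ in distinguishing $(A,A\mathbf v+\mathbf e)$ from $(A,\mathbf u)$.

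Some assumption is needed, since the posterior can be computed with a #P oracle.

### B. The Encoder

The basic object is a planar network that encrypts the time at which the infection enters it. One of its leaves is the *input*, and certain other leaves are *observers*. We later attach a long path to each observer, so that its infection time can be read from the snapshot.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L=L(k)\ge1$ be polynomially bounded. For large $k$, one can sample in polynomial time a planar coin network $E$ of maximum degree three, with at most $k^CL$ nodes, at most $k^C$ observers, and at most $k^C$ edges more than a tree. The vector $Y$ of live distances from the input to the observers satisfies the following.*

- *(i) There is a function $\mathrm{Dec}$ such that, with probability $1-o(1)$, $\mathrm{Dec}(E,Y+\tau\mathbf 1)=\tau$ for all integers $\tau$.*
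- *(ii) Under LPN, $(E,Y+\tau\mathbf 1)$ and $(E,Y)$ are indistinguishable, uniformly over integers $0\le\tau\le L$.*

We call $E$ an *encoder of range $L$*. The proof is in Appendix A.

The difficulty is that a cascade can only add delays and take minima, and in the plane two signals merge if they meet. We use the fact that, for wide uniform delays $W,W'$, the law of $\min(h+W,h'+W')$ depends to first order only on $h+h'$. A suitable number of copies therefore reveals the sum and hides the difference. We place such a gadget on every edge of a grid. The alternating sums around the faces then disclose a noisy linear codeword, which determines a random delay that masks $\tau$.

## III. Main Results

### A. Main Result 1 (The Transition on the Square Lattice)

Call an outbreak *large* if $|\mathcal I|\ge\sqrt n$.

**Theorem 2.** *Fix $q\in(0,1]$ and give every edge probability $q$.*

*(i) Let $q\le1/2$ or $q=1$. A polynomial-time algorithm outputs the exact posterior of the source with probability $1-o(1)$, uniformly over all $n$-node subgraphs of $\mathbb Z^2$ and all priors of $t$.*

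*(ii) Let $1/2<q<1$ and assume LPN. There are a constant $c>0$, integers $T(k)$ and $r(k)$, and random connected subgraphs $g$ of $\mathbb Z^2$ with $k\le n\le k^{1/c}$, with the following property. If $t$ is uniform on $\{0,\dots,T\}$, the outbreak is large with probability at least $c$. Conditioned on this event:*

- *some estimator outputs a set of at most $n^{1-c}$ nodes, of diameter at most $r$ in $g$, that contains $s$ with probability $1-o(1)$;*
- *every efficiently computed set of $o(n)$ nodes contains $s$ with probability $o(1)$;*
- *every efficiently computed node is within distance $r$ of $s$ in $g$ with probability $o(1)$.*

The proof is in Appendix B. We draw two encoders in the lattice with thick corridors, which carry the infection reliably when $q>1/2$. This creates two leaks.

The first is that uninfected nodes reveal part of the randomness. We close it by building each random edge from many rarely successful parallel attempts. The second is that small fluctuations in travel time may reveal which route the infection took. We close it by giving each observer many hidden delays of exactly two steps.

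**Remark.** In part (ii) the time is unknown, as in [1], and the subgraphs need not be induced. The theorem does not assert hardness on a full square box.

### B. Main Result 2 (Exact Detection on Networks Close to Trees)

**Theorem 3.** *Assume LPN and fix $\varepsilon>0$. There are integers $T(k)$ and random planar coin networks with $k\le n\le k^{O(1)}$, maximum degree three, and at most $n^\varepsilon$ edges more than a tree, such that for $t$ uniform on $\{0,\dots,T\}$:*

- *the MAP estimator equals $s$ with probability $1-o(1)$;*
- *every efficiently computed set of at most $\gamma n$ nodes contains $s$ with probability at most $\gamma+o(1)$, even if the algorithm is told $t$.*

The proof is in Appendix C. Almost all nodes lie in a ladder with long rungs. A node of the ladder is determined by its distances to three corners, and each of these corners carries an encoder.

### C. Main Result 3 (The Treewidth Dichotomy)

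**Theorem 4.** *Let $\mathcal C$ be a class of graphs closed under topological minors, and allow arbitrary infection probabilities.*

- *If $\mathcal C$ has bounded treewidth, the exact posterior can be computed in polynomial time on $\mathcal C$.*
- *Otherwise, under LPN, the conclusions of Theorem 3 hold on networks in $\mathcal C$.*

The proof is in Appendix D. The first part is standard dynamic programming. The second part follows from the grid minor theorem, because the networks of Theorem 3 are planar and have maximum degree three.

## IV. Conclusions

Under LPN, a typical snapshot of a planar cascade can determine its source while hiding it from every efficient algorithm. On suitable subgraphs of the square lattice, the region containing the source is hidden in this way for every $q\in(1/2,1)$. Efficient optimality guarantees beyond trees therefore need more than planarity, bounded degree and a common infection probability. It remains open whether the problem is hard on a full square box, and whether LPN can be replaced by the existence of one-way functions.

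## Appendix A: Proof of Theorem 1

Throughout the appendices $k$ is large, TV denotes total variation distance, and $\mathrm{Unif}(R)$ is the uniform law on $\{0,\dots,R-1\}$. Facts (F1)–(F5) are listed in Appendix E.

### A. Delay Lines

Let $X=a_0+\sum_j a_j\beta_j$, where $a_0\ge0$ and $a_j\ge1$ are integers and the $\beta_j$ are independent Bernoulli$(1/2)$ or Bernoulli$(1/4)$ bits. For each $j$, put a sure path of length $1+a_j$ in parallel with an edge that is dead exactly when $\beta_j=1$. Join these pieces and a sure path of length $a_0$ in series, with single sure edges between them and at the ends.

We call the result a *line for $X$*. Crossing it takes time $X$ plus a constant. Deterministic contributions of this kind are called *offsets*, and they are known from the network. When $R$ is a power of two, binary expansion gives a line for $\mathrm{Unif}(R)$.

### B. Adders

Let $U$ and $Q$ be powers of two with $k\le Q\le k^{O(1)}$. Put
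$$H=QU,\qquad R=Q^5U,\qquad M=Q^{13}.$$
For $i\le M$, take independent $W_i,W_i',W_i'',W_i'''\sim\mathrm{Unif}(R)$, and let
$$V_i=R\cdot\mathrm{Bin}(k,1/2)+W_i''+W_i'''$$
with independent binomials.

An *adder* has two complete binary trees of sure edges, each with $M$ leaves, drawn facing each other. Their $i$th leaves are joined to a common node by lines for $H+W_i$ and $H+W_i'$. A line for $V_i$ joins that node to an observer. The adder is planar, with both roots on the outer face.

Suppose the roots are reached from outside at times $h,h'$ with $|h-h'|\le H$. Passing from one tree to the other takes at least $2H$ steps, so it never gives a shortcut. Up to a common offset, observer $i$ is reached at time
$$O_i=\min(h+W_i,\;h'+W_i')+V_i .$$

**Lemma 1.** *Consider pairs $(h,h')$ with $|h-h'|\le H$.*

*(a) There is a number $c_0$, independent of the pair, such that $\frac2M\sum_iO_i-c_0$ is within $U/10$ of $h+h'$ with probability at least $1-1/Q$.*

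*(b) For two pairs with the same sum, the laws of $(O_i)_{i\le M}$ are within TV $1/Q$.*

*Proof.* (a) Let $\delta=h-h'$ and $Z=W_1-W_1'$. Then
$$2\,\mathbb E O_1=h+h'+\text{const}-\mathbb E|\delta+Z|.$$
The variable $Z$ is symmetric and has point probabilities at most $1/R$. Hence
$$0\le\mathbb E|\delta+Z|-\mathbb E|Z|=\mathbb E(|\delta|-|Z|)_+\le H^2/R=UQ^{-3}.$$
Also $\operatorname{Var}O_1\le kR^2$, so the estimate has variance at most $4U^2Q^{-2}$. Chebyshev's inequality gives (a).

(b) After a common shift, both pairs $(h,h')$ and $(\tilde h,\tilde h')$ lie in $[0,H]$. The corresponding minima $X,\tilde X$ lie in $[0,2R]$. For $H\le y\le R$,
$$\Pr(X\ge y)=\frac{(R-y+h)(R-y+h')}{R^2}.$$
Since the sums agree, this differs from $\Pr(\tilde X\ge y)$ by at most $H^2/R^2$. The two tails coincide for $y\le0$ and for $y\ge R+H$. At each of the at most $2H$ remaining values they differ by at most $2H/R$. Thus
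$$\sum_y\big|\Pr(X\ge y)-\Pr(\tilde X\ge y)\big|\le 5H^2/R. \tag{1}$$

Let $f$ be the mass function of $V_1$, and put $f_0(x)=\Pr(\mathrm{Bin}(k,1/2)=\lfloor x/R\rfloor)/R$. Then $f(x)$ is the average of $f_0$ over $(x-R,x]$, and
$$f(x)-f(x-1)=\frac{f_0(x)-f_0(x-R)}R.$$
On $[k/5,4k/5]$, consecutive binomial probabilities have bounded ratios. So for $x\in[kR/4,3kR/4]$ and $y,y'\in[0,2R]$,
$$|f(x-y)-f(x-y-1)|\le O(1/R)\,f(x-y').$$
Summation by parts and (1) now give
$$\mathbb Ef(x-\tilde X)=\big(1+O(H^2/R^2)\big)\,\mathbb Ef(x-X).$$
The remaining values of $x$ have total probability $e^{-\Omega(k)}$ under both laws. The squared Hellinger distance for one observer is therefore $O(Q^{-16})$. By (F2), the TV for all $M$ observers is $O(Q^{-3/2})$. ∎

### C. Locks

A *lock of scale $U$* will delay the infection by $Ub$ for a hidden bit $b$, while its observers disclose a commitment to $b$. Here $U$ is a polynomially bounded power of two.

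Let $m=64k$ and $\ell=1+k+m$. Draw $\mathbf a\in\mathbb F_2^m$ and $A\in\mathbb F_2^{m\times k}$ uniformly, and set $N=[\,\mathbf a\mid A\mid I_m\,]$. This matrix is public and determines the lock. The cascade supplies a hidden vector $x=(b,\mathbf v,\mathbf e)$, where $b$ and $\mathbf v$ consist of fair bits and $\mathbf e$ of Bernoulli$(1/4)$ bits. Put
$$\mathbf c=Nx=b\mathbf a+A\mathbf v+\mathbf e \pmod 2 .$$

Fix powers of two $S=\Theta(k^6)$, $S'=\Theta(k^{18})$ and $Q=\Theta(k^{20})$. Take the grid with vertices $(i,j)$, where $0\le i\le m$ and $0\le j\le\ell$. Each grid edge $e$ gets a random *mask* $z_e$. The edge from $(i,j-1)$ to $(i,j)$ gets
$$z^{\rm h}_{ij}=(\alpha_{ij}+2\xi_{ij})+4S\,(N_{ij}\alpha_{ij}+2\xi'_{ij}),$$
and the edge from $(i-1,j)$ to $(i,j)$ gets $z^{\rm v}_{ij}=4S\eta_{ij}$. The boundary values are
$$\alpha_{0j}=x_j,\qquad N_{0j}=\xi_{0j}=\xi'_{0j}=0,\qquad \eta_{i0}=\eta_{i\ell}=0 .$$
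The other $\alpha,\eta$ are fair bits and the other $\xi,\xi'$ have law $\mathrm{Unif}(S)$, all independent. The masks are thus independent and lie in $[0,10S^2]$.

The lock is assembled as follows.

1. Its input is a leaf attached to $(0,0)$.
2. Each edge of the spanning tree formed by the top row and all the columns carries a line for $\mathrm{Unif}(US')$.
3. Alongside each grid edge $e=uv$ runs a line for $Uz_e$ starting at $u$, followed by an adder ending at $v$.
4. For the first edge of the top row, whose mask is $b$, we take $u=(0,0)$. An *exit* leaf is attached between its mask line and its adder.
5. Each node of degree above three is replaced by a short sure path, respecting the cyclic order of its edges. This preserves planarity and changes only offsets.

Suppose the input is reached at time $\tau$. Let $h_v$ be $\tau$ plus the uniform delays on the tree path to $v$. The two times entering any adder differ by $O(k^{19}U)\le H$, so no adder gives a shortcut. Up to offsets, the exit is reached at time $\tau+Ub$, and the times entering the adder of $e=uv$ have sum
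$$y_e=h_u+h_v+Uz_e. \tag{2}$$

**Lemma 2.** *(a) With probability $1-O(k^{-2})$, the bit $b$ is recovered from the observer times by a rule that is unaffected by adding a common constant to them.*

*(b) Fix $N$. Suppose $Nx=N\tilde x \pmod 2$ and $|\tau-\tilde\tau|\le2U$. Then the laws of the observer times given $(x,\tau)$ and given $(\tilde x,\tilde\tau)$ are within TV $O(k^{-2})$.*

*Proof.* For $1\le i\le m$ and $1\le j\le \ell$, define the face sum
$$\sigma_{ij}=z^{\rm h}_{i-1,j}+z^{\rm h}_{ij}-z^{\rm v}_{i,j-1}-z^{\rm v}_{ij}.$$
Write $\sigma_{ij}=\sigma'_{ij}+4S\sigma''_{ij}$ with $0\le\sigma'_{ij}<4S$. The parities of $\sigma'_{ij}$ and $\sigma''_{ij}$ are, in $\mathbb F_2$,
$$p_{ij}=\alpha_{i-1,j}+\alpha_{ij},$$
$$p'_{ij}=N_{i-1,j}\alpha_{i-1,j}+N_{ij}\alpha_{ij}+\eta_{i,j-1}+\eta_{ij}.$$
Given $x$, the array $p$ is uniform, and $\alpha_{ij}=x_j+p_{1j}+\dots+p_{ij}$. Given $x$ and $p$, the rows of $p'$ are independent, and each is uniform subject to
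$$\sum_jp'_{ij}=\mathbf c_{i-1}+\mathbf c_i+(\text{a function of }N\text{ and }p),$$
where $\mathbf c_0=0$. So $(p,p')$ determines $\mathbf c$, and its law depends on $x$ only through $\mathbf c$.

(a) By Lemma 1(a), with probability $1-O(k^2/Q)$ every $y_e$ is estimated within $U/10$. In the alternating sum of (2) around a face, the $h_v$ cancel, as does any common shift. Rounding gives every $\sigma_{ij}$, and hence $\mathbf c$.

Now search for $(b',\mathbf v')$ such that $\mathbf c-b'\mathbf a-A\mathbf v'$ has weight at most $3m/8$. By (F3), the true pair fails this test with probability at most $e^{-2k}$. For any other pair the vector is uniform, so it passes with probability at most $e^{-2k}$. A union bound over $2^{k+1}$ pairs proves (a).

(b) We couple the two experiments in three steps.

*Face sums.* The map $\mathcal D\xi=(\xi_{i-1,j}+\xi_{ij})_{ij}$ is a bijection of $\mathbb Z^{m\times\ell}$. We can therefore write
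$$(\sigma',\sigma'')=\big(p+2\mathcal D(\xi+\zeta),\;p'+2\mathcal D(\xi'+\zeta')\big),$$
where $\zeta,\zeta'$ depend only on the bits $\alpha,\eta$ and have entries of absolute value at most $m$. By (F1), deleting $\zeta,\zeta'$ costs TV at most $2m^2\ell/S=O(k^{-3})$. The resulting law depends on $x$ only through $\mathbf c$. Hence the masks $z,\tilde z$ can be coupled to have equal face sums, except with probability $O(k^{-3})$.

*Adder sums.* If the face sums agree, then $z_{uv}-\tilde z_{uv}=\phi_u+\phi_v$ for integers $\phi_v=O(kS^2)$ with $\phi_{(0,0)}=0$. To see this, solve the equations along the spanning tree. The face relations then give the remaining edges, row by row. Put
$$\tilde h_{(i,j)}=h_{(i,j)}+U\phi_{(i,j)}+(-1)^{i+j}(\tilde\tau-\tau).$$
Then $\tilde h_{(0,0)}=\tilde\tau$ and $\tilde y=y$. This change shifts each of the $O(k^2)$ tree delays by $O(k^{13}U)$. By (F1), a coupling realizes it except with probability $O(k^{-3})$.

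*Observers.* Apply Lemma 1(b) to each adder. The total cost is $O(k^2/Q)$. ∎

### D. The Encoder

Let $\mu=\lceil\log_2(kL)\rceil$. Join independent locks of scales $2^{\mu-1},\dots,2,1$ in this order, identifying each exit with the next input. The last exit is one more observer. Gluing planar graphs at single nodes preserves planarity.

A lock of scale $U$ has $k^{O(1)}U$ nodes, and $k^{O(1)}$ observers and independent cycles, with absolute exponents. This gives the size bounds. We regard the matrices as part of $E$.

Let $b_i$ and $\mathbf c^{(i)}$ belong to the lock of scale $2^i$, and put $K=\sum_i2^ib_i$. The last observer is reached at time $\tau+K$ plus an offset. Lemma 2(a) recovers $K$ for all $\tau$ at once, which proves (i).

For (ii), note that, up to an offset, the lock of scale $2^i$ is entered at time
$$\tau+K-\sum_{j\le i}2^jb_j .$$
The sum is less than $2\cdot2^i$. Condition on all the hidden vectors, so that the locks are independent. By Lemma 2(b), we may run this lock with entry time $\tau+K$ and hidden vector $(0,0,\mathbf c^{(i)})$ instead. Doing so for every lock costs TV $O(\mu/k^2)$.

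The observer times can now be sampled efficiently from the matrices, the vectors $\mathbf c^{(i)}$ and the number $\tau+K$. By LPN, we may replace the vectors $A\mathbf v+\mathbf e$ by uniform vectors, one lock at a time. After that, the matrices and the $\mathbf c^{(i)}$ are independent of $K\sim\mathrm{Unif}(2^\mu)$. Replacing $\tau+K$ by $K$ costs TV at most $L/2^\mu\le1/k$. The resulting law does not depend on $\tau$, which proves (ii). ∎

## Appendix B: Proof of Theorem 2

For $q=1$ the cascade is deterministic, and breadth-first search from each node gives the posterior.

For $q\le1/2$, the set $\mathcal I$ lies in a percolation cluster of $\mathbb Z^2$, which is almost surely finite by (F4). So $|\mathcal I|\le\log_2n$ with probability $1-o(1)$, uniformly in $g$ and $t$. Whether a given source and time produce $\mathcal I$ depends only on the at most $4|\mathcal I|$ edges touching $\mathcal I$. Enumerating their at most $n^4$ states gives the posterior, since all times $t\ge n$ are equivalent. This proves (i).

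For the rest of this appendix, fix $q\in(1/2,1)$ and put $w=2k+1$. Constants may depend on $q$.

### A. Layouts and Cores

A *layout* is a finite subgraph of $\mathbb Z^2$ in which the edges of some matching are marked, each as a *gate* or a *switch*. The other edges are *plain*, and they must connect all the vertices. Each switch $xy$ comes with a *hairpin*. This is a plain path from $x$ to $y$, made of straight pieces of lengths $3w,1,3w$, with nothing attached to its interior.

A layout defines a network as follows. Partition $\mathbb Z^2$ into $w\times w$ blocks, themselves indexed by $\mathbb Z^2$. Keep block $2x$ for each vertex $x$ of the layout, and block $x+y$ for each edge $xy$. Keep all lattice edges inside these blocks. Also keep the *seam* of $w$ edges between an edge block and each of its two vertex blocks.

At a marked edge, one of the two seams is thinned. A gate keeps only the middle edge $uv$ of that seam. A switch keeps $uv$ and the next parallel edge $u'v'$, with $u'$ adjacent to $u$. In both cases $uv$ is the *key edge*.

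Call a connected set *big* if its $\ell_\infty$-diameter is at least $w/3$. Let $\mathcal G$ be the event that every block, and every pair of blocks joined by a full seam, has exactly one big component of its own live edges.

For a layout of polynomial size, $\Pr(\mathcal G)=1-e^{-\Omega(k)}$. Indeed, by (F4), all strips of width $\lfloor w/4\rfloor$ spanning one of these rectangles are crossed lengthwise with this probability. The horizontal and vertical crossings meet each other, and every big connected set meets one of them.

On $\mathcal G$, call the big component of a block its *core*. In each core choose a *hub* with even coordinate sum, by a fixed rule. We use three consequences of $\mathcal G$.

- **(P1)** A live path crossing a block between opposite sides meets its core. Hence a connected live subgraph avoiding all cores meets at most one vertex block, and has at most $5w^2$ nodes.
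- **(P2)** Core nodes linked by a sequence of $j$ blocks with full seams are at live distance at most $jw^2$. In particular, all cores lie in one live component $\mathcal K$.
- **(P3)** A shortest live path cannot visit the same core at two times more than $w^2$ apart.

### B. Bounds on Travel Times

**Lemma 3.** *Consider a layout with no gates and at most $b\le k^{O(1)}$ blocks, and let $B,B'$ be two of its blocks. There is a deterministic number $f$ such that, with probability $1-e^{-\Omega(k)}$:*

- *every live path from $B$ to $B'$ has length at least $f-w^8\sqrt b$;*
- *their hubs are at live distance at most $f+w^8\sqrt b$.*

*For the end blocks of a straight plain path with $\ell$ edges, one may take $f=\nu\ell$, where $\nu\in[1,2w^7]$ depends only on $q$ and $w$.*

*Proof.* Let $d^*$ be the distance when live edges have length $1$ and dead edges have length $w^6$. Clearly $d^*\le d$. We first show that equality holds between core nodes on $\mathcal G$.

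Cut a $d^*$-shortest path at its core nodes. By (P1), a piece with $j\ge1$ dead edges has at most $11jw^2$ edges. Core nodes in the same block, or in blocks sharing a seam, are at live distance at most $13w^3$, using a hairpin if necessary. So the piece can be replaced by a live path of length at most $143jw^5<jw^6$. This is a contradiction, so no piece has a dead edge.

Let $X$ be the $d^*$-distance between the centres of $B$ and $B'$. Assign each edge to a block containing one of its ends. Changing the states of the edges assigned to one block changes $X$ by at most $2w^7$, since a path can be rerouted between its first and last visits to that block. By (F3),
$$\Pr\big(|X-\mathbb EX|>2w^7\sqrt{kb}\big)\le2e^{-2k}.$$
Every node is within $d^*$-distance $w^7$ of the centre of its block. This proves both bounds with $f=\mathbb EX$, with room to spare.

For a straight plain path, write $f(\ell)=\mathbb EX$. Concatenating two paths, and cutting a path at its first and last visits to a vertex block, give
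$$f(\ell+\ell')\le f(\ell)+f(\ell')\le f(\ell+\ell')+2w^7.$$
So $\nu=\lim f(\ell)/\ell$ exists, and $\nu\ell\le f(\ell)\le\nu\ell+2w^7$. The bounds on $\nu$ follow from $\ell\le f(\ell)\le 2w^7\ell$. ∎

### C. Hidden Edges

A gate is *viable* if each of $u,v$ lies in a big component of its own block. A switch is *viable* if, in addition, $uu'$, $u'v'$ and $v'v$ are live, and all other edges at $u'$ and $v'$ are dead. Different marked edges use different blocks, so these events are independent.

Every gate is viable with the same probability $\theta$. By the half-plane statement in (F4), $\theta$ is bounded below by a positive constant.

A switch is also viable with probability bounded below. In each of its two blocks, make live the four-edge path that goes around $u'$ (or $v'$), and set the edges at $u'$ (or $v'$) as required. This changes a bounded number of edges and does not shrink the component of $u$ (or $v$).

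Call the key edges of viable gates and switches *hidden*. Let $\omega$ record the states of all other edges. Given $\omega$, the hidden edges are independently live with probability $q$. The event $\mathcal G$ is determined by $\omega$. So is $\mathcal K$, because hidden edges join core nodes.

A gate *conducts* if it is viable and its key edge is live. On $\mathcal G$, a gate that does not conduct cannot lie on a simple live path between nodes outside its blocks. The reason is that a component of $u$ or $v$ that is not big cannot reach another side of its block.

### D. The Network

**Step 1: A coin network.** Take a sure path with vertices $0,\dots,k+1$. Identify its ends with the inputs of two independent encoders of range $k+1$. Attach a leaf to each vertex $i\in\{1,\dots,k\}$ by a sure edge. Call the result $E_0$.

Let $\delta_{io}$ be the live distance in $E_0$ from leaf $i$ to observer $o$. Then
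$$(\delta_{io})_o=\big(Y+(i+1)\mathbf 1,\;Y'+(k+2-i)\mathbf 1\big), \tag{3}$$
where $Y,Y'$ belong to the two encoders.

**Step 2: Random edges from gates.** For an integer $j$, let $\chi=-\ln(1-q^j)$. Replace each edge of probability $p<1$ by
$$\big\lceil-\ln(1-p)/(\chi\theta^j)\big\rceil$$
parallel chains. A chain consists of $j$ gates, with a plain edge before, between and after them. The chains join leaves of two facing plain binary trees, whose roots are attached to the ends of the original edge.

Use the same tree depth everywhere, so that each route through a chain has the same length $\rho$. Replace each sure edge of $E_0$ by a plain path of length $\rho$. Finally, bypass each gate by a plain path longer than $\rho|V(E_0)|$.

The resulting graph $E_1$ is planar, has maximum degree three, and is connected by its plain edges. Declare a random edge of $E_0$ live if all the gates of one of its chains conduct. Distances between original nodes, along plain edges and conducting gates, are then $\rho$ times the live distances in $E_0$.

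Let $V$ be the number of chains of a given edge in which every gate is viable. Given $\omega$, the edge is dead with probability $e^{-\chi V}$, independently of the other edges. The variable $\chi V$ has mean within $\chi$ of $-\ln(1-p)$, and variance $O(\chi)$. Hence
$$\mathbb E\big|e^{-\chi V}-(1-p)\big|=O(q^{j/2}).$$
A suitable $j=O(\log k)$ keeps the size of $E_1$ polynomial and ensures
$$\mathbb E\,\mathrm{TV}\big(\text{edge states of }E_0\text{ given }\omega,\ \text{their intended law}\big)\le1/k. \tag{4}$$

**Step 3: The drawing.** Let $\Lambda=30k^{C'}$, where the integer $C'$ is chosen last. Below, $\mathrm{poly}(k)$ denotes a polynomial bound whose degree does not depend on $C'$.

Draw $E_1$ in $\mathbb Z^2$ using (F5), and magnify the drawing by $\Lambda$. Lengthen every edge to a common length $\lambda$, a multiple of $\Lambda$ with $k\Lambda\le\lambda\le\mathrm{poly}(k)\Lambda$. To do so, insert $\mathrm{poly}(k)$ rectangular detours of width $1$ and height $\Lambda/10$ in the middle third of one magnified unit segment. For each gate of $E_1$, mark one edge in the middle of its path as a gate.

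The drawing now consists of gates and $\mathrm{poly}(k)$ straight plain runs. Beyond each leaf there is an empty square of side $\Lambda/5$.

**Step 4: Towns and tails.** To leaf $i$, attach a *town* by one plain edge. A town is a plain comb with $\Lambda/10$ teeth of length $\Lambda/10$, and all towns are congruent.

To each observer attach a *tail*. This is a path consisting of, in order:

1. $w$ plain edges;
2. $Z$ switches, each with its hairpin and each followed by a plain edge;
3. $T$ plain edges, called the *gauge*.

Let $c_i$ be the hub of the edge block attaching town $i$, and $c_o$ the hub of the first edge block of tail $o$. Put $\kappa=\nu\lambda\rho$. Apply Lemma 3 to every straight run of Step 3. With probability $1-o(1)$ over $\omega$, we obtain
$$|d(c_i,c_o)-\kappa\delta_{io}|\le J-4w^2,\qquad J=\mathrm{poly}(k)\sqrt\Lambda, \tag{5}$$
for all $i$, all $o$ and all states of the hidden edges.

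For the upper bound in (5), join hubs along a shortest route in $E_1$. A conducting gate costs at most $3w^2$. For the lower bound, a simple live path crosses all the runs of some route in $E_1$, and it uses only conducting gates.

Let $\bar m=\mathrm{poly}(k)$ bound the number of observers. Set
$$Z=\lceil(k\bar mJ)^2\rceil,\qquad D=10w^2(\Lambda+b_0),\qquad T=kD,$$
where $b_0=\mathrm{poly}(k)\Lambda$ bounds the number of blocks outside the towns and gauges.

All of $Z,D,T$ are at most $\mathrm{poly}(k)\Lambda$. For large $C'$, each tail therefore fits in its empty square when folded into rows $3w+2$ apart. The towns have $\Omega(k\Lambda^2)$ blocks in total, so they contain all but $o(n)$ nodes. Let $g$ be the network of this layout.

### E. The Form of the Snapshot

Call $\omega$ *typical* if $\mathcal G$ and (5) hold, and each tail $o$ has $Z_o\ge c_1Z$ viable switches. For a small constant $c_1>0$, this has probability $1-o(1)$.

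Let $B_o$ count the dead hidden edges of tail $o$. Given $\omega$, the $B_o$ are independent $\mathrm{Bin}(Z_o,1-q)$ variables, independent of the gates.

**Lemma 4.** *Let $\omega$ be typical, and let $s\in\mathcal K$ lie in town $i$. For every $y\in\mathcal K$ in the gauge of $o$,*
$$d(s,y)=a(s)+X_o+d(c_o,y),\qquad d(c_o,y)=2B_o+G_o(y).$$
*Here $G_o$ depends only on $\omega$, and $a(s)=d(s,c_i)\le D$ depends only on $\omega$ and $s$. The number $X_o$ is an even integer that depends only on $\omega$, $s$ and the gates, and $|X_o-\kappa\delta_{io}|\le J$.*

*Proof.* By (P1) and (P3), a shortest path that crosses the edge attaching a town or tail, and continues for $w$ layout edges, never comes back. So shortest paths from $s$ to $c_i$, and from $c_o$ to $y$, meet no gate. Likewise, shortest paths from $s$ to $y$ meet no switch of another tail.

No shortest path goes around the hairpin of a viable switch. It would spend at least $(6w-1)w$ steps between the cores of the first and last edge blocks of the hairpin. Those cores are joined through the switch within five blocks, hence within $5w^2$ steps.

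So a shortest path from $s$ or $c_o$ to $y$ passes through $u$ and $v$ at every viable switch of the tail. It takes one step between them if the key edge is live, and three otherwise. Let $d_0$ be the distance with all hidden switch edges live. Exchanging these one-step and three-step passages, in both directions, gives
$$d(s,y)=d_0(s,y)+2B_o,\qquad d(c_o,y)=d_0(c_o,y)+2B_o .$$

Put $G_o(y)=d_0(c_o,y)$. Let $u_o$ be the near end of the first hidden edge of the tail, and put
$$X_o=d_0(s,u_o)-d_0(c_o,u_o)-a(s).$$
The two identities follow, because the shortest paths pass through $u_o$. The number $X_o$ is even because $\mathbb Z^2$ is bipartite and the hubs have even coordinate sums. Finally, a path from $s$ to $u_o$ meets the cores containing $c_i$ and $c_o$. So $|X_o-d_0(c_i,c_o)|\le4w^2$, and (5) applies. ∎

In the setting of Lemma 4, suppose also that $D\le t\le T$. By (P1) and (P2), every node of $\mathcal K$ outside the gauges, or in their first few blocks, is infected. No gauge is infected to its end. Therefore $\mathcal I$ is $\mathcal K$ with those gauge nodes $y$ removed for which
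$$G_o(y)>t-a(s)-X_o-2B_o. \tag{6}$$

The conditions that $\omega$ is typical, that $s$ lies in a town and that $t\ge D$ each hold with probability $1-o(1)$. Under them, $s\in\mathcal K$ gives $|\mathcal I|\ge n/(2w^2)\ge\sqrt n$, while $s\notin\mathcal K$ gives $|\mathcal I|\le5w^2<\sqrt n$.

A constant fraction of the nodes are more than $w/3$ from the sides of their block. By (F4), each of these lies in a big component with probability bounded below. So the outbreak is large with probability bounded below, and this event agrees with $\{s\in\mathcal K\}$ up to probability $o(1)$.

### F. The Snapshot Determines the Town

In gauge $o$, find the last edge block containing an infected node, and let $y_o$ be its hub. By (P1) and (P2), $|d(s,y_o)-t|\le3w^2$.

Apply Lemma 3 inside the tail, from its first edge block to every block of its gauge. With probability $1-o(1)$, the distance $d(c_o,y_o)$ is within $\mathrm{poly}(k)\sqrt\Lambda$ of a number $f_o$ that depends only on which block was found. Lemma 4 then gives, for all $o$,
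$$\big|\kappa\delta_{io}+f_o-(t-a(s))\big|\le\mathrm{poly}(k)\sqrt\Lambda .$$

Since $\kappa\ge\Lambda$, the right side is below $\kappa/4$ for large $C'$. Rounding recovers all the differences $\delta_{io}-\delta_{io'}$, and hence the vector (3) up to a common integer shift. By (4) and Theorem 1(i), applying $\mathrm{Dec}$ to its two halves and subtracting gives $2i-k-1$ with probability $1-o(1)$.

The estimator outputs town $i$. This set has at most $n/k\le n^{1-c}$ nodes for a small $c>0$, and its diameter is at most $r=2w\Lambda$.

### G. Efficient Algorithms Miss the Town

Consider an efficient algorithm that outputs $o(n)$ nodes. We bound the probability that $s$ lies both in $\mathcal K$ and in its output. Up to $o(1)$, we may assume that $s$ is uniform in a uniform town $i$, that $\omega$ is typical, and that the snapshot is given by (6). We make four changes to this experiment.

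1. Replace $X_o$ by $2\lfloor\kappa\delta_{io}/2\rfloor$. Given $\omega$, $s$, $t$ and the gates, this amounts to shifting each $B_o$ by an integer of size $O(J)$. By (F1), the cost in TV is $O(\bar mJ/\sqrt Z)=O(1/k)$.
2. Replace $t-a(s)$ by $t$. By (F1), the cost is at most $D/T=1/k$.
3. Draw the edge states of $E_0$ from their intended law, independently of $\omega$. By (4), the cost is at most $1/k$.
4. Replace the vector (3) by $(Y,Y')$.

For the last change, note that the rest of the experiment is efficient given the encoders, $i$ and this vector. It builds $g$, samples $\omega$, $s$, $t$ and the $B_o$, evaluates (6), and runs the algorithm. The numerical constants it needs can be built into the circuit. By Theorem 1(ii), applied to each encoder in turn, the probability changes by $o(1)$.

In the final experiment the snapshot is independent of $s$ given $g$. The output therefore contains $s$ with probability $o(1)$. This remains true after conditioning on a large outbreak, whose probability is bounded below.

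Finally, distinct towns are at distance at least $w\lambda>2r$ in $g$. A ball of radius $r$ meets at most one town, so it has $o(n)$ nodes. Applying the bound just proved to the ball around an estimated node gives the last claim. ∎

## Appendix C: Proof of Theorem 3

Let $C$ be as in Theorem 1, taken to be an integer. Put $R_0=k^{2C+4}$ and $L=k^{C'}$, where $C'\ge2C+4$ is an integer.

Form a sure ladder on the nodes $(x,y)$ with $0\le x\le R_0$ and $0\le y\le L$. It has all vertical edges, and horizontal edges only at $y=0$ and $y=L$. The distances from $(x,y)$ to the corners $(0,0)$, $(R_0,0)$ and $(0,L)$ are
$$\tau_1=x+y,\qquad\tau_2=R_0-x+y,\qquad\tau_3=x+L-y .$$
Identify these corners with the inputs of three independent encoders of range $2L$. Put $D=k^{C+1}L$ and $T=kD$, and attach a sure path of length $T$ to every observer.

The network is planar and has maximum degree three. It has at most $R_0+3k^C$ edges more than a tree, which is below $n^\varepsilon$ for large $C'$. At most $k^{2C+3}L$ nodes lie outside the ladder. So with probability $1-O(1/k)$, the source is in the ladder and $t\ge D$.

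On this event the ladder and the encoders are fully infected, and the path at observer $o$ is infected to length $t-d(s,o)$. The snapshot is thus equivalent to the three vectors
$$Y^{(j)}+(\tau_j-t)\mathbf 1,\qquad j=1,2,3.$$

By Theorem 1(i), with probability $1-o(1)$ these vectors determine $\tau_1-\tau_2=2x-R_0$ and $\tau_1-\tau_3=2y-L$, and hence the source. The MAP estimator does at least as well.

By Theorem 1(ii), replacing the three $\tau_j$ by $0$ changes the success probability of an efficient algorithm by $o(1)$, even if it knows $t$. Its input is then independent of $s$. The ladder has $(1-o(1))n$ nodes, so a list of at most $\gamma n$ nodes contains $s$ with probability at most $\gamma+o(1)$. ∎

## Appendix D: Proof of Theorem 4

Fix a source $s\in\mathcal I$ and a time $t\le n$. Later times are equivalent to $n$. Let $t_s=0$, let $t_v\in\{1,\dots,t\}$ for the other infected nodes, and let $t_v=t+1$ for the healthy nodes. Define
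$$P_v(j)=\prod_{u\sim v:\ t_u\le j}(1-q_{uv}).$$
As in [5], the likelihood is a sum over infection times:
$$\Pr(\mathcal I\mid s,t)=\sum_{(t_v)}\ \prod_{v\in\mathcal I\setminus\{s\}}\big(P_v(t_v-2)-P_v(t_v-1)\big)\prod_{v\notin\mathcal I}P_v(t-1).$$

Expand each difference using one binary variable at $v$. The summand becomes a product of node factors and edge factors, with $O(n)$ states per node. Variable elimination evaluates the sum in $n^{O(\mathrm{tw}+1)}$ operations, where $\mathrm{tw}$ is the treewidth. Doing this for every $s$ and $t$ gives the posterior.

If $\mathcal C$ has unbounded treewidth, then by (F5) every planar graph is a minor of a member of $\mathcal C$. A minor of maximum degree three is also a topological minor. So $\mathcal C$ contains all the networks of Theorem 3. ∎

## Appendix E: Necessary Inequalities and Known Facts

**(F1)** Shifting $\mathrm{Unif}(R)$ by an integer $a$ changes its law by at most $|a|/R$ in TV. For fixed $p\in(0,1)$, shifting $\mathrm{Bin}(Z,p)$ by $a$ changes its law by $O(|a|/\sqrt Z)$. In both cases the law is unimodal, so a unit shift costs its largest point probability.

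**(F2)** Let $\mathsf h^2(P,P')=\sum_x\big(\sqrt{P(x)}-\sqrt{P'(x)}\big)^2$ be the squared Hellinger distance. Then
$$\mathrm{TV}\big(P^{\otimes M},P'^{\otimes M}\big)\le\sqrt{M\,\mathsf h^2(P,P')}.$$

**(F3)** (Bounded differences [18].) Suppose a function $X$ of $b$ independent variables changes by at most $a$ when one variable changes. Then $\Pr(X-\mathbb EX\ge x)$ and $\Pr(X-\mathbb EX\le-x)$ are each at most $\exp(-2x^2/(ba^2))$.

**(F4)** (Harris and Kesten; see [19, Ch. 11].) In bond percolation on $\mathbb Z^2$ with $q\le1/2$, all clusters are almost surely finite. For $q>1/2$, a rectangle with sides $a\ge b$ is crossed lengthwise with probability $1-O(ae^{-c_qb})$, for some $c_q>0$. Also for $q>1/2$, a boundary node of a half-plane lies in an infinite cluster of that half-plane with positive probability.

**(F5)** A planar graph of maximum degree at most four can be drawn in polynomial time in a grid of polynomial size, with its edges as internally disjoint lattice paths [20]. Every planar graph is a minor of all graphs of sufficiently large treewidth [21].
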